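# A Short Proof that Contrastive Mutual Information Bounds Converge to the Energy-Based Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive and energy-based lower bounds are two standard tools for estimating mutual information (MI). Brekelmans et al. (2023) connect them by showing that the Generalized IWAE (GIWAE) bound converges to the Implicit Barber-Agakov Lower bound (IBAL) as the number of samples grows. We prove this with the law of large numbers, one use of Fatou's lemma and one use of Jensen's inequality. The proof applies to every measurable critic, provided that the MI and the Barber-Agakov term are finite. The only estimate it needs comes from the fact that softmax probabilities sum to one. A variant covers the cases of infinite MI within reach of the original argument, and an example shows that some hypothesis is necessary. The same symmetry gives short proofs of the finite-sample guarantees for IWAE, GIWAE and Multi-Sample annealed importance sampling (AIS).

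## 1 Introduction

Lower bounds on MI often involve a partition function that cannot be computed. Contrastive methods replace it by an average over one positive and $K-1$ negative samples (van den Oord et al., 2018; Poole et al., 2019; Foster et al., 2020). Brekelmans et al. (2023) show that the resulting GIWAE bound improves on the bound of Barber & Agakov (2003) by at most $\log K$, and that it tends to the IBAL as $K\to\infty$. This limit is the objective that their MINE-AIS method optimizes.

Their paper labels no statement a theorem. We take the limit, their Prop. 4.2, as the main result, since it is announced in their introduction and joins their contrastive and energy-based bounds.

The difficulty is to exchange a limit and an expectation when the critic is unbounded. In Sec. 2 we observe that the identity which makes the contrastive objective a valid bound also justifies this exchange. No consistency theorem for importance sampling and no moment condition on the critic is then needed. The complete proof consists of Sec. 2.1 and App. A.

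Sec. 3 is not needed for that proof. It derives the remaining propositions of their main text, including the Multi-Sample AIS guarantees, from one statement about exchangeable weights.

### 1.1 Problem Setting

Fix a joint density $p(x,z)$, a variational density $q(z|x)$ and a real-valued measurable critic $T(x,z)$. Put

$$
I_{\rm BA}=\mathbb E_{p(x,z)}\Big[\log\frac{q(z|x)}{p(z)}\Big],\qquad \mathcal Z(x)=\mathbb E_{q(z|x)}\big[e^{T(x,z)}\big]\in(0,\infty].
$$

Under the law $P$, the pair $(x,z_1)$ is drawn from $p(x,z)$, and $z_2,z_3,\dots$ are then drawn independently from $q(z|x)$. Under $Q$, we draw $x\sim p(x)$ and then every $z_k$, including $z_1$, independently from $q(z|x)$. Write

$$
a_k=e^{T(x,z_k)-T(x,z_1)},\qquad A_K=\frac1K\sum_{k=1}^K a_k,\qquad A=\mathbb E_P[a_2\mid x,z_1]=\frac{\mathcal Z(x)}{e^{T(x,z_1)}}.
$$

The two bounds are

$$
I_{\rm GIWAE}(K)=I_{\rm BA}-\mathbb E_P[\log A_K],\qquad {\rm IBAL}=I_{\rm BA}-\mathbb E_P[\log A]. \tag{1}
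$$

Except in Sec. 2.3, we assume that $I(x;z)$ and $I_{\rm BA}$ are finite. The ratios $r_k=p(z_k|x)/q(z_k|x)$ then satisfy $dP/dQ=r_1$, and $\log r_1$ is $P$-integrable with mean $I(x;z)-I_{\rm BA}$.

## 2 From Contrastive to Energy-Based Bounds via Symmetry

### 2.1 A Moment Bound for Every Critic

The number $1/(KA_K)$ is the first of the $K$ softmax probabilities

$$
\tau_k=\frac{e^{T(x,z_k)}}{\sum_{j=1}^K e^{T(x,z_j)}}.
$$

These sum to one and are identically distributed under $Q$, so each has mean $1/K$. Changing measure gives

$$
\mathbb E_P\Big[\frac1{r_1A_K}\Big]=\mathbb E_Q\big[K\tau_1\,\mathbf 1\{r_1>0\}\big]\le1 . \tag{2}
$$

### 2.2 The Infinite-Sample Limit

**Proposition 2.1 (GIWAE Converges to the IBAL).** *If $I(x;z)$ and $I_{\rm BA}$ are finite, then for every measurable critic both bounds in (1) are well defined in $[-\infty,\infty)$, and*

$$
\lim_{K\to\infty}I_{\rm GIWAE}(K)={\rm IBAL}.
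$$

See App. A for the proof. The law of large numbers gives $A_K\to A$, and Jensen's inequality controls large values of $A_K$. To control small values, we add the penalty $\varepsilon/(r_1A_K)$ to $\log A_K$. The sum has an integrable lower bound independent of $K$, so Fatou's lemma applies. By (2), the penalty costs at most $\varepsilon$.

**Relationship with the Original Proof** Brekelmans et al. (2023, App. L.2) fix $x$ and squeeze the expected log denominator between two auxiliary sequences. The lower sequence converges by the consistency of the IWAE bound, which they quote and which Burda et al. (2016) state for bounded weights. The upper sequence requires $\mathbb E_{p(z|x)}[e^T]<\infty$. For the optimal critic, this already fails for Gaussians when the posterior variance is at least twice that of $q$. The passage of the limit through the average over $x$ is left implicit. The proof here works on the joint space and avoids all three requirements.

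**Relationship with InfoNCE** The shortest earlier argument we know combines the law of large numbers with bounded convergence (Wang & Isola, 2020, Thm. 1; see also Chuang et al., 2020). It concerns bounded critics, as does the $O(1/K)$ rate of Whiteley (2026), and for that special case it remains the quickest route. It does not give Prop. 2.1, since boundedness excludes Gaussian log density ratios and typical ReLU critics on Euclidean space. Foster et al. (2020, Thm. 1) treat the optimal critic, and Ryu et al. (2025) give a related limit for an anchored objective.

**Relationship with Standard Tools** The symmetry behind (2) is used to show that contrastive bounds are valid by Poole et al. (2019) and by Brekelmans et al. (2023, App. K.5). Our Jensen step is that of the original proof, restricted to the negative samples. A bound of this form also appears in Whiteley (2026, Lemma 2). The Fatou step adapts a standard argument for the lower semicontinuity of relative entropy. Our contribution is to use (2) to justify the limit.

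### 2.3 Infinite Mutual Information

The original proposition is printed without hypotheses, so we also examine $I(x;z)=\infty$. Define

$$
m=\mathbb E_P[\min(a_2,1)\mid x,z_1]\in(0,1].
$$

**Proposition 2.2 (Scope of the Limit).** *Let $I_{\rm BA}$ be finite, and allow $I(x;z)=\infty$.*

*(a) The conclusion of Prop. 2.1 holds if $\mathbb E_P[\log m]>-\infty$. This condition is met whenever $\mathbb E_P[\log(a_2+\dots+a_K)]>-\infty$ for some $K\ge2$, and in particular for bounded critics.*

*(b) There is an example in which the IBAL and every $I_{\rm GIWAE}(K)$ are finite and $T(x,\cdot)$ is bounded for each $x$, but $I_{\rm GIWAE}(K)\to\infty$.*

See App. B for the proof. Part (a) is the same argument with $1/m$ in place of $r_1$. Up to normalization, the second expectation in (a) is the lower sequence of the original squeeze, which gives no information if it always equals $-\infty$. Thus no case accessible to that argument is lost. Part (b) shows that the statement is false with no hypothesis at all, and that the average over $x$ does need justification.

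## 3 Finite-Sample Bounds from Exchangeable Weights

### 3.1 A General Formula for the Gaps

In this section, $Q$ may be the law of any exchangeable sequence $y_1,y_2,\dots$. Let $r_k=r(y_k)\ge0$ have mean one, and define $P$ by $dP/dQ=r_1$. Put

$$
R_K=\frac1K\sum_{k=1}^Kr_k,\qquad \sigma_k=\frac{r_k}{KR_K},\qquad G_K^-=\mathbb E_Q[-\log R_K],\qquad G_K^+=\mathbb E_P[\log R_K].
$$

Let $\mathcal U$ be uniform on $\{1,\dots,K\}$, and set $\sigma=\mathcal U$ when $R_K=0$. Call a vector-valued function of $y_1,\dots,y_K$ *equivariant* if permuting the samples permutes its entries in the same way.

**Proposition 3.1 (Gaps for Exchangeable Weights).** *Both $G_K^-$ and $G_K^+$ lie in $[0,\infty]$ and are nonincreasing in $K$. For every equivariant probability vector $\tau$ with positive entries,*

$$
\mathbb E_P\Big[\log\frac{r_1}{K\tau_1}\Big]=G_K^++\mathbb E_P\,D_{\rm KL}[\sigma\|\tau]. \tag{3}
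$$

*Moreover,*

$$
G_1^-=G_K^-+\mathbb E_Q\,D_{\rm KL}[\mathcal U\|\sigma],\qquad G_1^+=G_K^++\underbrace{\mathbb E_P\,D_{\rm KL}[\sigma\|\mathcal U]}_{\le\,\log K}. \tag{4}
$$

See App. C.1 for the proof. On symmetric functions, $P$ agrees with the mixture target $R_K\,dQ$ used by Brekelmans et al. (2023).

**Relationship with Known Monotonicity Results** The monotonicity argument is that of Burda et al. (2016). Mattei & Frellsen (2022) note that it needs only exchangeability and convexity, and trace it to Marshall & Proschan (1965). For independent samples, the monotonicity of $G_K^+$ is due to Sobolev & Vetrov (2019).

### 3.2 IWAE and Generalized IWAE

Take $y_k=(x,z_k)$ as in Sec. 1.1, and let $\tau$ be the softmax of the critic. The IWAE lower and upper bounds on MI are

$$
I_{{\rm IWAE}_L}(K)=I(x;z)-G_K^+,\qquad I_{{\rm IWAE}_U}(K)=I(x;z)+G_K^-.
$$

At $K=1$ these are the Barber-Agakov bounds, so (4) gives their exact improvements.

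**Corollary 3.2 (Comparison of Critics).** *We have*

$$
I_{\rm BA}\le I_{{\rm IWAE}_L}(K)\le I_{\rm BA}+\log K,\qquad I_{{\rm IWAE}_L}(K)-I_{\rm GIWAE}(K)=\mathbb E_P\,D_{\rm KL}[\sigma\|\tau].
$$

*If $\mathcal Z$ is finite and $\pi=qe^T/\mathcal Z$, then $I(x;z)-{\rm IBAL}=\mathbb E_{p(x)}D_{\rm KL}[p(z|x)\|\pi(z|x)]$.*

*If $p(z|x)$ and $q(z|x)$ have the same support and $K\ge2$, each of these two gaps vanishes exactly when $T=\log\frac{p(x,z)}{q(z|x)}+c(x)$ almost surely. A constant critic makes both bounds in (1) equal to $I_{\rm BA}$.*

See App. C.2 for the proof.

### 3.3 Multi-Sample AIS

Fix $x$, and let $\pi_0,\dots,\pi_N$ be densities with a common support, where $\pi_N=p(z|x)$. Let $M_t$ be a Markov kernel preserving $\pi_{t-1}$, with time reversal $\widetilde M_t$.

A *forward chain* $y=(u_0,\dots,u_N)$ starts at $u_0\sim\pi_0$ and applies $M_1,\dots,M_N$. A *backward chain* starts at $u_N\sim\pi_N$ and applies $\widetilde M_N,\dots,\widetilde M_1$. Call their laws $F$ and $B$. The AIS weight $w$ satisfies (Neal, 2001)

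$$
\frac{w(y)}{p(x)}=\prod_{t=1}^N\frac{\pi_t(u_t)}{\pi_{t-1}(u_t)}=\frac{dB}{dF}(y). \tag{5}
$$

Write $w_k=w(y_k)$. The three schemes of Brekelmans et al. (2023), which extend Grosse et al. (2015), are as follows. In each row, ELBO and EUBO denote the expectation of the estimator under the indicated law.

| Scheme | $Q$ | $P$ | Estimator | ELBO | EUBO |
|---|---|---|---|---|---|
| Independent | independent forward chains | chain 1 backward, the rest independent forward | $\log\frac1K\sum_k w_k$ | $Q$ | $P$ |
| Independent Reverse | independent backward chains | chain 1 forward, the rest independent backward | $-\log\frac1K\sum_k w_k^{-1}$ | $P$ | $Q$ |
| Coupled Reverse | backward chains from one shared $u_N\sim\pi_N$ | chain 1 forward, the rest backward from its endpoint | $-\log\frac1K\sum_k w_k^{-1}$ | $P$ | $Q$ |

**Corollary 3.3 (Effect of $K$ and $N$).** *The following hold for all three schemes.*

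*(a) ${\rm ELBO}\le\log p(x)\le{\rm EUBO}$, and both bounds tighten with $K$. Their improvements over $K=1$ are given by (4). The bound computed under $P$ improves by at most $\log K$.*

*(b) Suppose that $\pi_t\propto\pi_0^{1-t/N}\pi_N^{t/N}$ and that transitions are perfect, meaning $M_t(u,\cdot)=\pi_{t-1}$. Then*

$$
{\rm EUBO}-{\rm ELBO}\le\frac1N\big(D_{\rm KL}[\pi_0\|\pi_N]+D_{\rm KL}[\pi_N\|\pi_0]\big),
$$

*with equality for $K=1$.*

See App. C.3 for the proof. The coupled chains are exchangeable, so they need no separate treatment. This replaces the sub-sampling construction in App. H.2 of Brekelmans et al. (2023). The telescoping argument for (b) is theirs, following Grosse et al. (2013), and we claim no simplification of that step.

## 4 Conclusion

The convergence of GIWAE to the IBAL follows from the same normalization that makes GIWAE a lower bound. When the MI and the Barber-Agakov term are finite, this removes every condition on the critic. When the MI is infinite, the limit can fail. For finite $K$, exchangeability handles the independent and coupled bounds together.

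## References

- D. Barber and F. Agakov. The IM algorithm: A variational approach to information maximization. NeurIPS, 2003.
- R. Brekelmans, S. Huang, M. Ghassemi, G. Ver Steeg, R. Grosse and A. Makhzani. Improving mutual information estimation with annealed and energy-based bounds. arXiv:2303.06992, 2023. Shorter version in ICLR 2022.
- Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. ICLR, 2016.
- C.-Y. Chuang, J. Robinson, L. Yen-Chen, A. Torralba and S. Jegelka. Debiased contrastive learning. arXiv:2007.00224, 2020.
- A. Foster, M. Jankowiak, M. O'Meara, Y. W. Teh and T. Rainforth. A unified stochastic gradient approach to designing Bayesian-optimal experiments. AISTATS, 2020.
- R. Grosse, Z. Ghahramani and R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.
- R. Grosse, C. Maddison and R. Salakhutdinov. Annealing between distributions by averaging moments. NeurIPS, 2013.
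- A. W. Marshall and F. Proschan. An inequality for convex functions involving majorization. J. Math. Anal. Appl. 12, 1965.
- P.-A. Mattei and J. Frellsen. Uphill roads to variational tightness: Monotonicity and Monte Carlo objectives. arXiv:2201.10989, 2022.
- R. M. Neal. Annealed importance sampling. Statistics and Computing 11, 2001.
- B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker. On variational bounds of mutual information. ICML, 2019.
- J. J. Ryu, P. Yeddanapudi, X. Xu and G. W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.
- A. Sobolev and D. Vetrov. Importance weighted hierarchical variational inference. NeurIPS, 2019.
- A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
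- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

# Appendix

## A Proof that GIWAE Converges to the IBAL (Prop. 2.1)

All expectations are under $P$. By (1), we must show that $\mathbb E\log A_K\to\mathbb E\log A$.

Given $(x,z_1)$, the variables $a_2,a_3,\dots$ are positive and i.i.d. with mean $A\in(0,\infty]$, and $a_1=1$. The strong law therefore gives $A_K\to A$ almost surely.

*Lower bound.* Let $\varepsilon>0$. The inequality $u\ge\log u$ gives

$$
\log A_K+\frac{\varepsilon}{r_1A_K}\ \ge\ \log\varepsilon-\log r_1,
$$

and the right side is integrable. By Fatou's lemma and (2),

$$
\mathbb E\log A\ \le\ \liminf_K\,\mathbb E\Big[\log A_K+\frac{\varepsilon}{r_1A_K}\Big]\ \le\ \liminf_K\,\mathbb E\log A_K+\varepsilon .
$$

These expectations exist in $(-\infty,\infty]$. Indeed, $A_K\ge1/K$ and $\log A\ge-\log r_1-1/(r_1A)$, where $\mathbb E[1/(r_1A)]\le1$ by passing to the limit in (2). Now let $\varepsilon\to0$. If $\mathbb E\log A=\infty$, we are done.

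*Upper bound.* Otherwise $\log A$ is integrable, and hence so is $\log(A+1)$. Jensen's inequality given $(x,z_1)$, followed by monotone convergence, yields

$$
\mathbb E\log A_K\ \le\ \mathbb E\log\Big(A+\frac1K\Big)\ \longrightarrow\ \mathbb E\log A.\qquad\blacksquare
$$

## B Proofs for Infinite Mutual Information (Prop. 2.2)

### B.1 Proof of the Extension

App. A uses only two facts about $r_1$: its logarithm is integrable, and (2) holds. By hypothesis $1/m$ has the first property, so we check the second.

Put $b_k=\min(a_k,1)$. Given $(x,z_1)$, the $K$ variables $b_2,\dots,b_{K+1}$ are i.i.d. with mean $m$, and $b_{K+1}$ is independent of $A_K$. Also $KA_K=1+a_2+\dots+a_K\ge b_2+\dots+b_{K+1}$. By symmetry,

$$
\mathbb E_P\Big[\frac m{A_K}\Big]=\mathbb E_P\Big[\frac{b_{K+1}}{A_K}\Big]\le K\,\mathbb E_P\Big[\frac{b_{K+1}}{b_2+\dots+b_{K+1}}\Big]=1 .
$$

For the sufficient condition, let $S=a_2+\dots+a_K$. Since $\min(S,1)\le b_2+\dots+b_K$, conditional Jensen gives

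$$
\mathbb E_P\log m\ge\mathbb E_P\min(\log S,0)-\log(K-1)>-\infty.\qquad\blacksquare
$$

### B.2 A Counterexample

Let $x=(u,\delta)$, where $u$ is uniform on the circle $\mathbb R/\mathbb Z$ and $\delta=e^{-Y}/4$. Here $Y$ is independent of $u$, with $\Pr(Y\ge y)=y^{-1/2}$ for $y\ge1$. Given $x$, let $z$ be uniform on the arc $[u,u+\delta)$.

The marginal $p(z)$ is uniform. Choose $q(z|x)=p(z)$, so that $I_{\rm BA}=0$, and define

$$
e^{T(x,z)}=\begin{cases}1,&z\in[u,u+\delta),\\ 1/\delta,&z\in[u+\delta,u+2\delta),\\ \delta,&\text{otherwise.}\end{cases}
$$

Under $P$ we have $A=\mathcal Z(x)=1+2\delta-2\delta^2\in[1,2]$, so ${\rm IBAL}\in[-\log2,0]$. Also $A_K\ge1/K$ and $\mathbb E_P\log^+A_K\le\mathbb E_PA_K\le2$, so each $I_{\rm GIWAE}(K)$ is finite.

For $K\ge3$, the event $\delta\le1/(4K)$ has probability $(\log K)^{-1/2}$. Given this event, a union bound shows that $z_2,\dots,z_K$ all miss $[u,u+2\delta)$ with probability at least $1/2$. In that case $A_K\le1/K+\delta\le2/K$. Therefore

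$$
I_{\rm GIWAE}(K)\ge\frac{\log(K/2)}{2\sqrt{\log K}}-2\longrightarrow\infty.\qquad\blacksquare
$$

## C Proofs of the Finite-Sample Bounds

### C.1 Proof of the Gap Formulas (Prop. 3.1)

Let $f$ be nonnegative and equivariant. By exchangeability,

$$
\mathbb E_P[f_1]=\mathbb E_Q\Big[\frac1K\sum_kr_kf_k\Big]=\mathbb E_Q\Big[R_K\sum_k\sigma_kf_k\Big]=\mathbb E_P\Big[\sum_k\sigma_kf_k\Big]. \tag{6}
$$

The last equality is the first one applied to a vector whose entries all equal the symmetric function $\sum_k\sigma_kf_k$. The identity extends to signed $f$ when the negative part of $f_1$ is $P$-integrable.

In particular $G_K^+=\mathbb E_Q[R_K\log R_K]$. Both gaps thus have the form $\mathbb E_Q\,\varphi(R_K)$, with $\varphi$ convex and $\varphi(1)=0$. They are nonnegative because $\mathbb E_QR_K=1$. They are nonincreasing because $R_K$ is the average of its $K$ leave-one-out means, each distributed as $R_{K-1}$.

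To prove (3), write

$$
\log\frac{r_1}{K\tau_1}=\log R_K+\log\frac{\sigma_1}{\tau_1},
$$

and apply (6) with $f_k=\log(\sigma_k/\tau_k)$. The negative part is integrable, since $\sum_k\sigma_k\log^+(\tau_k/\sigma_k)\le\sum_k\tau_k=1$.

Taking $\tau=\mathcal U$ gives the second identity in (4), and $D_{\rm KL}[\sigma\|\mathcal U]\le\log K$ because $\sigma_k\le1$. The first identity in (4) is the $Q$-expectation of

$$
-\frac1K\sum_k\log r_k=-\log R_K+D_{\rm KL}[\mathcal U\|\sigma].\qquad\blacksquare
$$

### C.2 Proof of the Comparison of Critics (Cor. 3.2)

The inequalities follow from (4), since $G_1^+=I(x;z)-I_{\rm BA}$. The left side of (3) is $\mathbb E_P\log(r_1A_K)=I(x;z)-I_{\rm GIWAE}(K)$, which gives the first gap. For the second, $I(x;z)-{\rm IBAL}=\mathbb E_P\log(r_1A)$ and $r_1A=p(z_1|x)/\pi(z_1|x)$.

With a common support, $P$ and $Q$ have the same null sets. The first gap then vanishes exactly when $\sigma=\tau$ almost surely under $Q$, that is, when $T(x,z_k)-\log r_k$ does not depend on $k$. Given $x$, these $K\ge2$ values are i.i.d., so they agree almost surely exactly when they equal a function of $x$.

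The second gap vanishes exactly when $\pi(z|x)=p(z|x)$, which is the same condition on $T$. Finally, a constant critic gives $A_K=A=1$. $\blacksquare$

### C.3 Proof of the Multi-Sample AIS Guarantees (Cor. 3.3)

Time reversal means that

$$
\pi_{t-1}(du_{t-1})\,M_t(u_{t-1},du_t)=\pi_{t-1}(du_t)\,\widetilde M_t(u_t,du_{t-1}).
$$

Applying this and multiplying by $\pi_t(u_t)/\pi_{t-1}(u_t)$, for $t=1,\dots,N$ in turn, transforms $F$ into $B$. This is (5).

*(a)* In each row of the table, $Q$ is exchangeable. Take $r=dB/dF$ in the first row and $r=dF/dB$ in the other two. Multiplying $Q$ by $r_1$ reverses the direction of chain 1 and leaves the conditional law of the other chains, given chain 1, unchanged. The result is the law $P$ in the table.

By (5), the estimator is $\log p(x)+\log R_K$ in the first row and $\log p(x)-\log R_K$ in the others. In every row, the bound computed under $Q$ thus has gap $G_K^-$, and the bound computed under $P$ has gap $G_K^+$. Prop. 3.1 gives the claims.

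*(b)* By (a), it suffices to take $K=1$. Let $\ell(z)=\log\frac{p(x,z)}{\pi_0(z)}$ and $\eta_t=\mathbb E_{\pi_t}[\ell]$, so that $\log w=\frac1N\sum_{t=1}^N\ell(u_t)$. For $0<t<N$ the mean $\eta_t$ is finite, because $|\ell|e^{t\ell/N}$ is at most a constant times the $\pi_0$-integrable function $1+e^\ell$.

With perfect transitions and $1\le t\le N$, we have $u_t\sim\pi_t$ under $B$ and $u_t\sim\pi_{t-1}$ under $F$. Hence

$$
{\rm EUBO}-{\rm ELBO}=\frac1N\sum_{t=1}^N(\eta_t-\eta_{t-1})=\frac{\eta_N-\eta_0}N=\frac{D_{\rm KL}[\pi_N\|\pi_0]+D_{\rm KL}[\pi_0\|\pi_N]}N.\qquad\blacksquare
$$
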